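\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\act}{\mathit{Act}}
\newcommand{\rate}{\mathbf{R}}
\newcommand{\on}{\mathit{on}}
\newcommand{\off}{\mathit{off}}
\newcommand{\halt}{\mathit{stop}}
\newenvironment{proofidea}{\noindent{\bf Proof Idea: }}{\qed\medskip}

\begin{document}

\title{Finite Control for Subgame-Perfect Equilibria in Turn-Based Continuous-Time Markov Games is Generic but Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\pagestyle{plain}
\maketitle

\begin{abstract}
Optimal control for time-bounded reachability in continuous-time Markov decision processes and turn-based zero-sum games is known to be \emph{finite}: finitely many switching points suffice.
We study what becomes of this property when the players have objectives of their own, for finite turn-based games with late schedulers and without instantaneous locations.
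Assume that no player has two actions between which she is always indifferent.
Then, for any number of players and almost all terminal payoffs, the subgame-perfect equilibrium is unique up to null sets, and it is deterministic, timed-positional, and finite.
The same holds for almost all positive rate matrices when every player has to reach a sink of her own in time and a further sink is lost for all.
However, there is a two-player reachability game of this kind with rational rates whose only subgame-perfect equilibrium switches infinitely often.
For such games, it is undecidable whether a finite subgame-perfect equilibrium exists, even if the equilibrium is promised to be unique.
Without this promise, no algorithm approximates the payoff of some subgame-perfect equilibrium within any fixed error below $\frac12$.
The negative results extend to Nash equilibria if the players see the locations, but not the actions.
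\end{abstract}

\section{Introduction}

Continuous-time Markov games (CTMGs) describe systems in which random delays interact with the decisions of several agents.
Their basic objective is time-bounded reachability, where a player wants the system to enter her goal region before a deadline.
The best decision depends on the time that is left, so a strategy is in general an infinite object.

For one player, and for two players with opposing objectives, a finite table is enough.
Miller~\cite{Miller} showed that continuous-time Markov decision processes (CTMDPs) with a finite horizon have optimal schedulers with finitely many switching points.
Rabe and Schewe~\cite{RS} called this \emph{finite optimal control} and proved that turn-based zero-sum CTMGs have equilibria of this form.
The values of these games can be approximated to any precision~\cite{FRSZ}, and the threshold problem for CTMDPs is decidable under Schanuel's conjecture~\cite{MSS}.

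The components of a system are rarely pure adversaries.
Clients that share a server, for example, each want their own job to finish in time.
In this paper, we ask whether equilibria remain finite, and computable, when every player has her own objective.
In discrete time the answer is simple: backward induction computes a deterministic subgame-perfect equilibrium of every turn-based game with a bounded horizon~\cite{Kuhn}.
In continuous time, backward induction becomes a differential equation.
It is Lipschitz continuous for zero-sum games, but discontinuous in general, because a player who changes her action makes the gains of the others jump.

Previous work on the general case mainly concerns existence.
Levy~\cite{Levy} described Markov equilibria by differential inclusions.
He showed that they can fail to exist in concurrent games, while correlated and approximate equilibria always exist.
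For revision games, in which players may change their actions at Poisson times before a deadline, Lovo and Tomala~\cite{LT} proved existence results, and Calcagno et al.~\cite{CKLS} obtained unique outcomes for special classes of payoffs.
The known undecidability results for equilibria of turn-based stochastic games~\cite{UW} use an unbounded horizon.
We are not aware of general results on the finiteness or the computability of exact equilibria in time-bounded CTMGs that are not zero-sum.

\paragraph{\bf Contributions.}
We obtain three results for finite games with late schedulers, which may revise a decision while the system stays in a location.
Our games have no instantaneous (discrete) locations.

First, finite control is generic.
If no player has two actions between which she is always indifferent, then almost all terminal payoffs lead to a unique subgame-perfect equilibrium, which is deterministic, timed-positional, and finite (Theorem~\ref{thm:generic}).
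Uniqueness holds among all measurable, randomised, and history-dependent strategies.
For \emph{races}, in which every player has her own goal sink and a further sink is lost for all, the same holds for almost all positive rates (Corollary~\ref{cor:race}).

Second, finite control can fail.
There is a two-player race with $17$ locations and rational rates whose only subgame-perfect equilibrium has infinitely many switching points (Theorem~\ref{thm:zeno}).

Third, an equilibrium can use these switching points to perform an infinite computation in bounded time.
It is therefore undecidable whether a two-player race has a finite subgame-perfect equilibrium (Theorem~\ref{thm:undec}).
Moreover, although these equilibria always exist, no algorithm approximates the payoff of one of them within a fixed error below $\frac12$ (Theorem~\ref{thm:inapprox}).
The negative results also hold for Nash equilibria if actions are hidden.

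The proofs rest on one observation.
A player who switches is indifferent at that moment, so her switch bends the payoff curves of the others, but not her own.
As long as players are indifferent one at a time, backward induction is therefore unambiguous and compresses volume only at a bounded rate.
An argument of Aizenman~\cite{Aizenman} then shows that two players are almost never indifferent together.
Our uniqueness proof is a continuous-time backward induction in the spirit of~\cite{CKLS}.
Accumulating switching points go back to Fuller~\cite{Fuller}, and their use for computing to Asarin and Maler~\cite{AM}.
We also borrow the erasure of data by uncomputation from Bennett~\cite{Bennett}, and the encoding of signed quantities as differences of values from~\cite{MSS}.

\paragraph{\bf Structure of the Paper.}
After the preliminaries, Section~\ref{sec:equations} reduces the study of equilibria to a differential equation.
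Section~\ref{sec:generic} establishes generic finite control.
For the negative results, we start with a special case, an accelerating clock, in Section~\ref{sec:zeno}, and extend it to a counter machine in Section~\ref{sec:undec}.
Section~\ref{sec:variances} discusses changes to the setting.

\section{Preliminaries}

A CTMG for players $1,\ldots,k$ consists of
\begin{itemize}
\item a finite set $L$ of locations, which is divided into \emph{sinks} and $n$ \emph{inner} locations, and an initial location $l_0$,
\item pairwise disjoint, finite, and possibly empty sets $\act_p(l)$ of actions, one for every player $p$ and inner location $l$,
\item rates $\rate(a,l')\geq 0$ for all actions $a$ and locations $l'$, and
\item terminal payoffs $g_p(l)\in\R$, and a time bound $T>0$.
\end{itemize}
In location $l$, every player $p$ with $\act_p(l)\neq\emptyset$ selects an action, and the rates of the selected actions add up.
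Sinks are never left.
Player $p$ receives $g_p(l)$ if the system is in $l$ at the deadline.
We write $\act(l)=\bigcup_p\act_p(l)$, and $\lambda>0$ for an upper bound on the total rate of any selection of actions in any location.

A game is \emph{turn-based} if only one player has actions in each inner location, as in~\cite{RS}.
Our positive results do not need this restriction.
A game is \emph{normed} if it is turn-based and every action has total rate $1$.
It has \emph{equal supports} if all actions in the same set $\act_p(l)$ have positive rates to the same locations.

A \emph{race} is a game with sinks $\top_1,\ldots,\top_k,\bot$ in which $g_p$ is $1$ on $\top_p$ and $0$ elsewhere.
In a race, each player maximises a time-bounded reachability probability.

\paragraph{\bf Paths.}
Throughout, $t$ denotes the \emph{remaining} time.
A path is a sequence
\[
\pi=l_0\xrightarrow{a_1,t_1}l_1\xrightarrow{a_2,t_2}\cdots\xrightarrow{a_m,t_m}l_m
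\]
with $a_i\in\act(l_{i-1})$ and $T\geq t_1\geq\ldots\geq t_m\geq0$.
We set $t(\pi)=t_m$, and $t(\pi)=T$ if $m=0$.
When a path $\pi$ is under discussion, $l$ denotes its last location.

\paragraph{\bf Strategies.}
A strategy of player $p$ is a Borel function that maps pairs $(\pi,t)$ with $t\leq t(\pi)$ and $\act_p(l)\neq\emptyset$ to distributions over $\act_p(l)$.
A \emph{profile} $\sigma$ has one strategy per player, and $\sigma(\pi,t)(a)$ is the probability that the owner of $a$ assigns to it.
A profile is \emph{deterministic} if these probabilities are $0$ or $1$, and \emph{timed-positional} if they depend only on $l$ and $t$.
It is \emph{finite}, or cylindrical~\cite{RS}, if $[0,T]$ can be partitioned into finitely many intervals such that the decisions depend on $t$ and on the times in $\pi$ only through the intervals that contain them.

\paragraph{\bf Payoffs.}
Let $V_p(\pi,t)=V_p^\sigma(\pi,t)$ be the expected payoff of $p$ under $\sigma$ when the path so far is $\pi$ and the remaining time is $t$.
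The \emph{gain} of $p$ from an action $a\in\act(l)$ is
\[
\Gamma_p(\pi,t,a)=\sum_{l'\in L}\rate(a,l')\cdot\big(V_p(\pi\xrightarrow{a,t}l',t)-V_p(\pi,t)\big).
\]
The function $V_p$ is Borel, and its values lie between the extreme values of $g_p$.
Conditioning on the next transition shows that it is Lipschitz continuous in $t$, uniformly in $\pi$, and that for every $\pi$ and almost all $t$
\begin{equation}\label{eq:back}
\dot V_p(\pi,t)=\sum_{a\in\act(l)}\sigma(\pi,t)(a)\cdot\Gamma_p(\pi,t,a),\qquad V_p(\pi,0)=g_p(l).
\end{equation}

\paragraph{\bf Equilibria.}
A profile is a \emph{Nash equilibrium} if no player $p$ can increase $V_p(l_0,T)$ by changing her strategy.
It is a \emph{subgame-perfect equilibrium} (SPE) if she cannot increase $V_p(\pi,t)$ for any $\pi$ and $t$.
A \emph{hidden-action Nash equilibrium} is a Nash equilibrium when all strategies must ignore the actions recorded in the path.
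Every timed-positional SPE is one.
We call the SPE of a game \emph{unique} if any two SPEs agree, for every path, at almost all times.

\section{Backward Induction}\label{sec:equations}

We first replace the equilibrium conditions by a local one.
A profile is \emph{greedy} at $\pi$ if, for almost all $t\leq t(\pi)$, every player $p$ uses only actions that maximise $\Gamma_p(\pi,t,\cdot)$ on $\act_p(l)$.
A set $C$ of paths is \emph{closed} if, for every $\pi\in C$ and almost all $t\leq t(\pi)$, it contains all extensions $\pi\xrightarrow{a,t}l'$ with $\rate(a,l')>0$.

\begin{lemma}\label{lem:greedy}
A profile is an SPE if, and only if, it is greedy at every path.
In a game with equal supports, every hidden-action Nash equilibrium is greedy on a closed set that contains the path $l_0$.
\end{lemma}

\begin{proofidea}
This is the one-shot deviation principle.
Hidden actions and equal supports ensure that no deviation leads to observations that are impossible in the equilibrium.
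The full proof is in Appendix~\ref{app:standard}.
\end{proofidea}

For $a\in\act(l)$ and $v\in\R^L$, let $\langle a,v\rangle=\sum_{l'}\rate(a,l')(v(l')-v(l))$.
The payoffs of a timed-positional profile $\sigma$ form vectors $x_p(t)\in\R^L$ with
\begin{equation}\label{eq:markov}
\dot x_p(l,t)=\sum_{a\in\act(l)}\sigma(l,t)(a)\cdot\langle a,x_p(t)\rangle,\qquad x_p(0)=g_p.
\end{equation}
We call $x=(x_1,\ldots,x_k)$ a \emph{solution} if, at almost all times, every player $q$ uses only actions that maximise $\langle\cdot,x_q(t)\rangle$.
By Lemma~\ref{lem:greedy}, $\sigma$ is then an SPE.
The following fact is standard (cf.~\cite{Levy,LT} and Appendix~\ref{app:standard}).

\begin{lemma}\label{lem:exists}
Every game has a solution, and hence a timed-positional SPE.
\end{lemma}

The entries for the sinks are constant, so we regard $x(t)$ as a point of $\R^d$, where $d=kn$.
A \emph{gap} of player $p$ is an affine function $\langle a,x_p\rangle-\langle b,x_p\rangle$ on $\R^d$, for distinct $a,b\in\act_p(l)$.
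She has a \emph{tie} if one of her gaps vanishes.
A solution is \emph{clean} if ties occur only on a null set of times, and at every time $t<T$ at most one player has a tie.
A clean solution $x$ determines, up to a null set, a deterministic timed-positional SPE $\sigma^x$.
We now show that neither memory nor randomisation leads to further equilibria.

\begin{lemma}\label{lem:unique}
Let $x$ be a clean solution, and let $\sigma$ be greedy on a closed set $C$.
For every $\pi\in C$, we have $V^\sigma_p(\pi,t)=x_p(l,t)$ for all $p$ and $t\leq t(\pi)$, and $\sigma(\pi,t)=\sigma^x(l,t)$ for almost all such $t$.
In particular, $\sigma^x$ is the unique SPE.
\end{lemma}

\begin{proof}
Let $e_p(t)$ be the supremum of $|V_p(\pi,s)-x_p(l,s)|$ over all $\pi\in C$ and $s\leq\min\{t,t(\pi)\}$.
These functions are continuous and non-decreasing, and $e_p(0)=0$.
As $C$ is closed, we have
\begin{equation}\label{eq:close}
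|\Gamma_p(\pi,t,a)-\langle a,x_p(t)\rangle|\leq 2e_p(t)\sum_{l'}\rate(a,l')
\end{equation}
for all $\pi\in C$ and almost all $t$.
Let $t_0$ be the largest time at which all $e_p$ vanish, and assume $t_0<T$.
Choose $p$ such that no other player has a tie at $t_0$.

Every player $q\neq p$ has strictly best actions for $x_q(t_0)$.
By continuity and~\eqref{eq:close}, there is a $\delta>0$ such that, almost everywhere on $[t_0,t_0+\delta]$, these actions are also strictly best for $x_q(t)$ and for $\Gamma_q(\pi,t,\cdot)$, for all $\pi\in C$.
Thus $q$ plays them in both $\sigma$ and $\sigma^x$.

On this interval, $\dot V_p$ and $\dot x_p$ are therefore sums of the gains from the same actions of the other players and of a maximum over the actions of $p$.
By~\eqref{eq:close}, they differ by at most $2\lambda e_p(t)$.
Hence $e_p(t)\leq2\lambda\int_{t_0}^te_p(s)\,ds$, and Gronwall's inequality gives $e_p(t_0+\delta)=0$.

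Consequently, $p$ compares the same gains in both profiles.
She has almost never a tie, so she also follows $\sigma^x$ almost everywhere on the interval.
Now all players act alike in $\sigma$ and $\sigma^x$, and the same estimate gives $e_q(t_0+\delta)=0$ for every $q$.
This contradicts the choice of $t_0$.
Thus all $e_p$ vanish on $[0,T]$, and the claim about the decisions follows from~\eqref{eq:close}.
\qed
\end{proof}

The proof only uses the last locations of the paths in $C$.
It therefore also applies to those paths of a larger game that have entered the given game and cannot leave it.

\section{Generic Finite Control}\label{sec:generic}

Consider a solution on a time interval in which only player $p$ can have ties.
The actions of the other players are constant there, so~\eqref{eq:markov} has a triangular form:
\begin{equation}\label{eq:tri}
\dot x_p=F(x_p),\qquad \dot x_q=Q(t)\,x_q+c_q(t)\quad\mbox{for }q\neq p.
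\end{equation}
Here, $F$ adds the maximal gain from the actions of $p$ to her gains from the fixed actions of the others.
It is $2\lambda$-Lipschitz in the maximum norm, so $x_p$ is continuously differentiable.
The $n\times n$ matrix $Q(t)$ has trace at least $-n\lambda$.
Both $Q(t)$ and $c_q(t)$ are determined by $x_p(t)$ whenever $p$ has no tie.

We call a solution \emph{regular} on $[0,t]$ if, at every time in $[0,t]$, at most one player has a tie, and every vanishing gap has a non-zero derivative along the solution.
Ties are then isolated, and hence finite in number.
By Lemma~\ref{lem:unique}, a game with a regular solution on $[0,T]$ has a unique SPE, which is deterministic, timed-positional, and finite.

We fix the payoffs of the sinks and treat the other terminal payoffs as a parameter $g\in\R^d$.
Let $O_t$ be the set of all $g$ that have a regular solution on $[0,t]$, and let $\Phi_t(g)$ be its value at $t$.
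We write $|\cdot|$ for Lebesgue measure.

\begin{lemma}\label{lem:volume}
Having a regular solution on $[0,t]$ is an open condition on the rates and on $g$.
For fixed rates, $\Phi_t$ is continuous and injective on $O_t$, and $|\Phi_t^{-1}(B)|\leq e^{2d\lambda t}|B|$ holds for all Borel sets $B$.
\end{lemma}

\begin{proof}
Cut a regular solution into finitely many pieces on closed intervals, such that only one player $p$ can have ties in each piece.
On a piece, $x_p$ and $\dot x_p$ depend continuously on the rates and the initial value, uniformly in time.
Hence the zeros of the gaps of $p$ stay simple under small perturbations, and her choices change only on a set of times of small measure.
By~\eqref{eq:tri}, the other components also change little, so the other players still have no ties.
This shows openness and continuity.

The equation for $x_p$ is uniquely solvable in both directions of time, and $x_p$ determines $Q$ and $c_q$ almost everywhere.
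So no other solution can leave or join a regular solution.
Thus $\Phi_t$ is well defined and injective.

Near the given solution, a piece of length $\tau$ induces a map of the form
\[
(u,w)\mapsto\big(\psi(u),\,A(u)w+b(u)\big),
\]
where $u$ is the component of $p$ and $w$ collects the others.
The inverse of $\psi$ is $e^{2\lambda\tau}$-Lipschitz, so it increases measure by a factor of at most $e^{2n\lambda\tau}$.
By Liouville's formula, $\det A(u)\geq e^{-(k-1)n\lambda\tau}$.
By Fubini's theorem, taking preimages increases measure by a factor of at most $e^{(k+1)n\lambda\tau}\leq e^{2d\lambda\tau}$.

Composing the pieces proves the bound for the restriction of $\Phi_t$ to a neighbourhood of any point of $O_t$.
Partition $O_t$ into countably many Borel sets, each contained in such a neighbourhood.
Their images are disjoint Borel sets, because $\Phi_t$ is continuous and injective.
Summing over them proves the claim.
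\qed
\end{proof}

We call a game \emph{non-degenerate} if no gap is the zero function on $\R^d$.
This is the precise meaning of the assumption that no player is always indifferent between two of her actions.

\begin{theorem}\label{thm:generic}
Fix a non-degenerate CTMG with any number of players.
For almost all terminal payoffs $g\in\R^d$ and every time bound $T$, the game has a unique SPE, and this SPE is deterministic, timed-positional, and finite.
For fixed $T$, these $g$ include an open set of full measure.

If there are $G$ gaps, the sinks have payoffs in $[0,1]$, and $g$ is uniformly distributed in $[0,1]^d$, then the expected number of switching points is at most $G\,n\lambda T\,e^{2d\lambda T}$.
\end{theorem}

\begin{proof}
For a gap $y$ and a constant deterministic choice $D$ of actions in all locations, let $y^D$ be the affine function that gives the derivative of $y$ along~\eqref{eq:markov} under $D$.
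Consider the sets $\{y=0\}\cap\{y'=0\}$, where $y$ is a gap and $y'$ is a gap or one of the functions $y^D$.
Let $\Sigma$ be the union of those among these finitely many affine subspaces that have codimension at least $2$.
If such $y$ and $y'$ both vanish at a point outside $\Sigma$, then $y'$ is a scalar multiple of $y$.
Gaps of different players depend on disjoint variables, so outside $\Sigma$ at most one player has a tie.

By non-degeneracy, there is no tie at almost every $g$.
For these $g$, the time $t^*(g)=\sup\{t\mid g\in O_t\}$ is positive.
It is a measurable function of $g$ by Lemma~\ref{lem:volume}.
If $t^*$ is finite, then the solution converges to some point $x^*$ as $t$ increases to $t^*$, because its speed is bounded.

We claim that $x^*\in\Sigma$, and assume the contrary.
If there is no tie at $x^*$, the solution clearly continues regularly beyond $t^*$.
Otherwise, all gaps that vanish at $x^*$ are multiples of one gap $y$ of one player $p$.
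We continue $x_p$ beyond $t^*$ by~\eqref{eq:tri}.
In a small ball around $x^*$, the best actions form one choice $D^+$ where $y>0$ and one choice $D^-$ where $y<0$.
Since $F$ is continuous, $\dot y$ equals $y^{D^+}$ and $y^{D^-}$ on the respective closed half balls.
If $\dot y(t^*)=0$, then both functions vanish at $x^*$ and are thus multiples of $y$.
Then $|\dot y|\leq c|y|$ holds near $t^*$ for a constant $c$, so $y$ vanishes on an interval around $t^*$.
This contradicts regularity before $t^*$.
Hence $\dot y(t^*)\neq0$, and~\eqref{eq:tri} continues the solution regularly beyond $t^*$.
This is impossible, and the claim follows.

Now fix $T$ and a number $M$ that bounds the absolute payoffs of the sinks.
Solutions that start in the cube $[-M,M]^d$ stay in it, and their speed is at most $2M\lambda$.
Let $\Sigma_\delta$ be the set of points of the cube within distance $2M\lambda\delta$ of $\Sigma$.
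Its measure is $O(\delta^2)$.
Let $E_\delta$ be the set of all $g$ in the cube that have no tie and satisfy $\delta\leq t^*(g)\leq T$.
For $g\in E_\delta$, the point $\Phi_t(g)$ lies in $\Sigma_\delta$ for all $t\in[t^*-\delta,t^*)$.
Lemma~\ref{lem:volume} yields
\[
\delta\,|E_\delta|\leq\int_0^T|\Phi_t^{-1}(\Sigma_\delta)|\,dt\leq Te^{2d\lambda T}\,|\Sigma_\delta|=O(\delta^2).
\]
The sets $E_\delta$ grow as $\delta$ decreases, so they are all null.
As $T$ and $M$ can be arbitrarily large, $t^*(g)=\infty$ holds for almost all $g$.
Together with Lemmas~\ref{lem:unique} and~\ref{lem:volume}, this proves the first part.

For the second part, scale a non-constant gap $y$ such that the largest absolute coefficient of a variable is $1$.
Then $|\dot y|\leq n\lambda$, and the slab $\{|y|\leq\delta\}$ meets the unit cube in measure at most $2\delta$.
For small $\delta$, a regular solution spends time at least $2\delta/(n\lambda)$ in the slab for each zero of $y$ in $(0,T)$.
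By Lemma~\ref{lem:volume}, the expected time spent in the slab is at most $2\delta Te^{2d\lambda T}$.
By Fatou's lemma, the expected number of zeros of $y$ is at most $n\lambda Te^{2d\lambda T}$.
Every switching point is a zero of a gap.
\qed
\end{proof}

In a race, the terminal payoffs are prescribed.
We can, however, trade a perturbation of the payoffs for a perturbation of the rates.

\begin{corollary}\label{cor:race}
Fix the locations and the action sets of a race.
For almost all choices of positive rates $\rate(a,l')$ and every time bound, the race has a unique SPE, and this SPE is deterministic, timed-positional, and finite.
\end{corollary}

\begin{proof}
For $v\in\R^d$, extended by $0$ on the sinks, define rates $\rate^v$ by adding $\langle a,v_p\rangle$ to $\rate(a,\top_p)$ for all $p$, and subtracting $\sum_p\langle a,v_p\rangle$ from $\rate(a,\bot)$.
The gain $\langle a,x_p\rangle$ under $\rate^v$ equals the gain $\langle a,x_p+v_p\rangle$ under $\rate$.
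Hence, as long as $\rate^v$ is positive, the race with rates $\rate^v$ has a regular solution if, and only if, the game with rates $\rate$ and inner payoffs $v$ has one.

Fix an integer $T$ and a small ball of positive rates, and let $\mathcal B$ be the set of rates for which the race has no regular solution on $[0,T]$.
This set is Borel by Lemma~\ref{lem:volume}.
Almost all $\rate$ are non-degenerate, and for them the proof of Theorem~\ref{thm:generic} gives $\rate^v\notin\mathcal B$ for almost all small $v$.
By Fubini's theorem, there are arbitrarily small $v$ such that $\rate^v\notin\mathcal B$ holds for almost all $\rate$ in the ball.
The map $\rate\mapsto\rate^v$ is linear and tends to the identity as $v\to0$.
Thus $\mathcal B$ is null near the centre of the ball.
As the ball and $T$ were arbitrary, the claim follows.
\qed
\end{proof}

\section{Infinitely Many Switching Points}\label{sec:zeno}

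We now construct a clean solution that does run into $\Sigma$.
We first show that two-player races can execute a simple kind of program.

\paragraph{\bf Relay Systems.}
A \emph{relay system} has finite disjoint sets $I_1$ and $I_2$ of relays, one for each player.
A relay $i\in I_p$ has an \emph{odometer} $z_i$ and a \emph{signal}
\begin{equation}\label{eq:signal}
y_i=b_i+\sum_{j\in I_{3-p}}A_{ij}\,z_j
\end{equation}
with rational coefficients.
A signal thus reads only odometers of the opponent.
The relay is \emph{on} if $y_i>0$, and \emph{off} otherwise.
In a \emph{run} on $[0,T]$, each $z_i(t)$ is the amount of time in $[0,t]$ for which relay $i$ is on.
A run is \emph{clean} if signals vanish only at countably many times, and signals of both players never vanish together before $T$.

\begin{lemma}\label{lem:relay}
From a relay system with $m$ relays, one can compute a normed two-player race with rational rates, equal supports, and $2m+5$ locations, which has a location $l_i$ with actions $\on$ and $\off$ for every relay $i$.
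Every clean run yields a clean solution $x$ such that $\sigma^x$ plays $\on$ in $l_i$ exactly when relay $i$ is on.
\end{lemma}

\begin{proof}
Besides the three sinks, there is a location $C_p$ for $p=1,2$, whose only action leads to $\top_p$ with rate $1$.
For each $i\in I_p$, there are two locations $l_i$ and $l_i'$ of player $p$, each with actions $\on$ and $\off$.
We identify locations with unit vectors in $\Q^L$.
For a rational $\eta>0$ and $i\in I_p$, let
\begin{equation}\label{eq:mu}
\alpha_p=\top_p-C_p,\qquad\zeta_i=l_i-l_i',\qquad\mu_i=\eta\,b_i\,\alpha_p+\sum_{j\in I_{3-p}}A_{ij}\,\zeta_j.
\end{equation}
The entries of each of these vectors sum to $0$.
With $U$ the uniform distribution on $L$, the rate vectors for $i\in I_p$ are
\[
\begin{array}{c|c|c}
&\ \off\ &\on\\ \hline
l_i'\ &U&U+\eta\mu_i\\
l_i\ &U&\ U+\eta\mu_i+\eta\alpha_{3-p}
\end{array}
\]
We choose $\eta$ so small that all their entries are positive.

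Given a clean run, let $x$ be the payoffs of the profile that plays $\on$ in $l_i$ and $l_i'$ exactly when relay $i$ is on.
Clearly, $\alpha_p\cdot x_p=e^{-t}$ and $\alpha_p\cdot x_{3-p}=0$.
For $i\in I_p$ and either player $q$, subtracting the equations~\eqref{eq:markov} for $l_i$ and $l_i'$ gives
\[
\frac{d}{dt}(\zeta_i\cdot x_q)=\eta\,\dot z_i\,(\alpha_{3-p}\cdot x_q)-\zeta_i\cdot x_q,\qquad\zeta_i\cdot x_q(0)=0.
\]
Therefore $\zeta_i\cdot x_p=0$ and $\zeta_i\cdot x_{3-p}=\eta e^{-t}z_i$.
It follows that $\mu_i\cdot x_p=\eta e^{-t}y_i$.
In both $l_i$ and $l_i'$, the gap between $\on$ and $\off$ is thus $\eta^2e^{-t}y_i$, which has the sign of the signal.
Hence $x$ is a clean solution.
\qed
\end{proof}

\paragraph{\bf An Accelerating Clock.}
Fix $N\geq3$.
For integers $m$ and $0\leq i<2N$, let
\[
t_{2Nm+i}=1-2^{-m}+\frac{i}{4N}\,2^{-m}.
\]
Then $t_0=0$, the points $t_j$ increase to $1$, and $t\mapsto\frac{1+t}2$ maps $t_j$ to $t_{j+2N}$.
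The \emph{nodes} of player $1$ are the $t_j$ with even $j$, and those of player $2$ are the $t_j$ with odd $j$.
A \emph{wave} of a player is a continuous function $\theta$ on $(-\infty,1)$ that is rational at her nodes, affine between consecutive ones, and satisfies $\theta(\frac{1+t}{2})=\frac12\theta(t)$.
Arbitrary rational values at $N$ consecutive nodes define a unique wave.

The clock has relays $c_0,\ldots,c_{2N-1}$.
Relay $c_i$ belongs to player $1$ if $i$ is odd, and to player $2$ if $i$ is even.
We want it to be on exactly in the intervals $(t_j,t_{j+2})$ with $j\equiv i\pmod{2N}$.
Suppose that the odometers behave accordingly.
A wave $\theta$ of the opponent of the owner of $c_i$ has the same rational slope $\theta_i$ on all of these intervals.
Hence every wave of a player $p$ satisfies
\begin{equation}\label{eq:wave}
\theta(t)=\theta(0)+\sum_{c_i\in I_{3-p}}\theta_i\,z_{c_i}(t)\qquad\mbox{for }t\in[0,1).
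\end{equation}
This has the form~\eqref{eq:signal}.
When we use a wave in a signal, we mean the expression on the right.

The points $t_{i-1},t_{i+1},t_{i+3}$ are consecutive nodes of the owner of $c_i$.
As the signal of $c_i$, we take her wave with the values
\[
-\frac{t_i-t_{i-1}}{t_{i+1}-t_i},\qquad 1,\qquad-\frac{t_{i+3}-t_{i+2}}{t_{i+2}-t_{i+1}}
\]
at these nodes, and $-1$ at her next $N-3$ nodes.
This wave is positive exactly in the intended intervals, and zero exactly at their end points.
The intended behaviour is therefore a run on $[0,1]$.
It is clean, because before time $1$ the signals of player $1$ vanish only at $t_j$ with odd $j$, and those of player $2$ only at $t_j$ with even $j$.

\begin{theorem}\label{thm:zeno}
There is a normed two-player race with $17$ locations, rational rates, and time bound $1$ whose unique SPE has infinitely many switching points.
It has no finite SPE and no finite hidden-action Nash equilibrium, even among randomised and history-dependent profiles.
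\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:relay} to the clock for $N=3$, and start in $l_{c_0}$.
By Lemmas~\ref{lem:greedy} and~\ref{lem:unique}, the SPE is unique.
By the same lemmas, every equilibrium of either kind follows relay $c_0$ at almost all times on the path without transitions.
This relay is alternately on and off in infinitely many intervals.
\qed
\end{proof}

\section{Undecidability}\label{sec:undec}

We now let the clock drive a two-counter machine~\cite{Minsky}.
We use $N=7$ and call $[t_{14m},t_{14m+14}]$ the $m$-th \emph{period}.
The machine makes one step in each period.

\paragraph{\bf Encoding the Machine.}
The machine has states $0,\ldots,S-1$ with $S\geq3$, and starts in state $0$ with empty counters $u_1,u_2$.
Its next state and the changes to its counters are determined by the \emph{case}
\[
j=4s+[u_1=0]+2\,[u_2=0]\in\{0,\ldots,4S-1\},
\]
where $s$ is the state and brackets denote truth values.
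The states $S-2$ and $S-1$ are the rejecting and the accepting halting state.
In them, the machine idles forever.

We encode the configuration after $m$ steps as
\[
r_m=(s,\,4^{-u_1},\,4^{-u_2},\,h,\,o)\in[-1,4S]^5.
\]
The output $o$ is $1$ in the accepting state, $-1$ in the rejecting state, and $0$ otherwise.
The coordinate $h$ makes the steps reversible.
It starts at $0$, and a step in case $j$ replaces it by $j+h/(8S)$.
We write $f^+$ for $\max\{f,0\}$.

\begin{lemma}\label{lem:forms}
One can compute finite sets $P_1$ and $P_2$, rational affine functions $f_i\colon\R^5\to\R$, and vectors $w_i\in\Q^5$ such that, for all $m$,
\[
r_{m+1}-2r_m=\sum_{i\in P_1}f_i(r_m)^+\,w_i,\qquad
\tfrac12r_{m+1}-r_m=\sum_{i\in P_2}f_i(r_{m+1})^+\,w_i,
\]
and none of the values $f_i(r_m)$ and $f_i(r_{m+1})$ that occur in these sums is $0$.
\end{lemma}

\begin{proof}
Let $j$ be the case of $r_m$.
Then $r_{m+1}$ is an affine function of $r_m$, and $r_m$ is an affine function of $r_{m+1}$, and both functions depend only on $j$.
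Moreover, $[j,j+\frac34]$ contains both the linear function $4s+4^{-u_1}+2\cdot4^{-u_2}$ of $r_m$ and the coordinate $h$ of $r_{m+1}$.

Each left-hand side thus has the form $\chi_j(r)$ for affine maps $\chi_0,\ldots,\chi_{4S-1}$, where $r$ is $r_m$ or $r_{m+1}$, and $\gamma(r)\in[j,j+\frac34]$ holds for a linear function $\gamma$.
Let $\gamma_i=\gamma-i+\frac18$ and $\chi_{-1}=0$.
Then $|\gamma_i(r)|\geq\frac18$ and
\[
\chi_j(r)=\sum_{i=0}^{4S-1}[\gamma_i(r)>0]\cdot(\chi_i-\chi_{i-1})(r).
\]
For every coordinate $\omega$ of $\chi_i-\chi_{i-1}$, choose an integer $M$ with $M>8|\omega|$ on $[-1,4S]^5$.
At $r$, we then have $[\gamma_i>0]\cdot\omega=(M\gamma_i+\omega)^+-(M\gamma_i)^+$, and both arguments are non-zero.
\qed
\end{proof}

\paragraph{\bf Registers and Probes.}
We add the elements of $P_p$ as relays of player $p$.
For a large integer $B>3$, we define two \emph{registers}
\[
X=r_0+7B\sum_{i\in P_2}z_i\,w_i,\qquad Y=2r_0+7B\sum_{i\in P_1}z_i\,w_i.
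\]
Signals of player $1$ may read $X$, and signals of player $2$ may read $Y$.

Let $f$ be an affine function, and let $t_c\in[t_0,t_{14})$ be a node of a player who may read the register $W$.
Her \emph{probe} for $f$ with \emph{tip} $c$ is a relay with the signal $f(W)-f(0)+\theta$.
Here, $\theta$ is her wave with the value $f(0)$ at $t_c$, and $f(0)-B$ at her other nodes in $[t_0,t_{14})$.

The relays $i\in P_1$ are probes for $f_i$ with tip $2$, and the relays $i\in P_2$ are probes for $f_i$ with tip $7$.
Player $2$ has one more probe, $\halt_2$, with tip $11$, for the function $s-S+\frac52$.
This function is $\frac12$ or $\frac32$ in the halting states, and negative in all others.
Within period $m$, we write $\tau_i$ for $t_{14m+i}$, and call $(\tau_{c-2},\tau_{c+2})$ the \emph{window} of a probe with tip $c$.

\begin{lemma}\label{lem:simulate}
For a computable choice of $B$, this relay system has a clean run on $[0,1]$ with the following properties.
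The clock behaves as in Section~\ref{sec:zeno}.
In period $m$, the signal of each probe is negative outside its window, $Y=2^{-m}r_{m+1}$ holds on $[\tau_4,\tau_{14}]$, and $\halt_2$ is on at some time if, and only if, $r_{m+1}$ is a halting configuration.
\end{lemma}

\begin{proof}
We prescribe the behaviour of the probes and then check their signals.
Let $B$ exceed the absolute values of all probed functions on $[-1,4S]^5$.
In period $m$, let $r=r_m$ for the probes of player $1$, and $r=r_{m+1}$ for those of player $2$.
We let a probe for $f$ with tip $c$ be on exactly when
\begin{equation}\label{eq:probe}
2^{-m}f(r)-14B\,|t-\tau_c|
\end{equation}
is positive.
This happens inside its window, for a total time of $2^{-m}f(r)^+/(7B)$.

Suppose that $X=2^{-m}r_m$ and $Y=2X$ at $\tau_0$, as is the case for $m=0$.
By Lemma~\ref{lem:forms}, the probes in $P_1$ change $Y$ to $2^{-m}r_{m+1}$ during $(\tau_0,\tau_4)$.
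The probes in $P_2$ then change $X$ to $2^{-m-1}r_{m+1}$ during $(\tau_5,\tau_9)$.
The registers are constant otherwise, so the supposition holds for all $m$ by induction.

In its window, a probe therefore reads the constant value $2^{-m}r$.
As $\tau_{c+2}-\tau_c=\tau_c-\tau_{c-2}=2^{-m}/14$, its signal there is exactly~\eqref{eq:probe}.
In the rest of the period, its wave is at most $2^{-m-1}(f(0)-B)$.
Each term $7Bz_i$ grows by at most $2^{-m}|f_i(r)|$ during the period.
So both registers are bounded by $2^{-m}$ times a computable constant that does not depend on $B$.
For large $B$, the signal is thus negative outside the window, and the prescribed behaviour is a run.

Since $f(r)\neq0$, the zeros of a probe lie in its open window and differ from its tip.
In this window, the probes of the opponent are negative, and the clock signals of the opponent vanish only at the tip.
Hence the run is clean.
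\qed
\end{proof}

\paragraph{\bf Stopping the Clock.}
It remains to switch everything off when the machine halts.
The function $1-t$ is a wave of player $1$.
Choose an integer $B'$ such that the wave of $c_9$ is less than $B'(1-t)$ on $[0,1)$.
We give player $1$ a relay $\halt_1$ with the signal $-B'(1-t)$, which is never on in the run above.
Let $K>28BB'$ be an integer that exceeds $\sum_j|A_{ij}|$ for all signals defined so far.
For $p=1,2$, we finally add $Kz_{\halt_{3-p}}$ to the signal of $\halt_p$, and subtract it from all other signals of player $p$.

\begin{lemma}\label{lem:stop}
If the machine does not halt, the resulting system has a clean run on $[0,1]$ in which $c_0$ switches infinitely often.
If it halts, the system has a clean run on $[0,\infty)$ with finitely many switches.
In the latter run, for all $t\geq1$, the coordinate $o$ of $Y$ is positive if the machine accepts and negative if it rejects.
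\end{lemma}

\begin{proof}
The new terms vanish until $\halt_2$ is on for the first time.
Until then, we follow the run of Lemma~\ref{lem:simulate}, which we call the old run.
This proves the first claim.

Let $r_{m+1}$ be the first halting configuration.
By~\eqref{eq:probe}, $\halt_2$ switches on at a time $\xi_0\in(\tau_{10},\tau_{11})$ of period $m$ with $\tau_{11}-\xi_0\geq2^{-m}/(28B)$.
In the old run, the signals of $c_9$, $c_{10}$, and $\halt_2$ are positive on $(\xi_0,\tau_{11})$, and all others are negative.

As long as player $2$ keeps exactly $c_{10}$ and $\halt_2$ on, the signals of player $1$ differ from the old ones by $\pm K(t-\xi_0)$ on this interval.
The signal $K(t-\xi_0)-B'(1-t)$ of $\halt_1$ increases, and it vanishes at some $\xi_2<\tau_{11}$ because $K>28BB'$.
The signal of $c_9$ decreases strictly, and by the choice of $B'$ it vanishes at some $\xi_1\in(\xi_0,\xi_2)$.
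The other signals of player $1$ stay negative.

Player $2$ does keep exactly these two relays on until $\xi_2$.
Her signals agree with the old ones up to $\xi_1$.
They are constant on $[\xi_1,\xi_2]$, where all relays of player $1$ are off.
So none of them vanishes on $(\xi_0,\xi_2]$.

After $\xi_2$, both stop relays are on.
By the choice of $K$, their signals increase and all other signals decrease, at a speed that is bounded away from $0$.
The only further zero occurs when $c_{10}$ switches off.
This run is clean.
The relays in $P_1$ stay off, so $Y$ keeps the value $2^{-m}r_{m+1}$.
\qed
\end{proof}

\begin{theorem}\label{thm:undec}
It is undecidable whether a normed two-player race with rational rates and time bound $1$ has a finite SPE, even under the promise that its SPE is unique.
The same holds for the existence of a finite hidden-action Nash equilibrium.
\end{theorem}

\begin{proof}
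Apply Lemma~\ref{lem:relay} to the system of Lemma~\ref{lem:stop}, and start in $l_{c_0}$.
The race has a clean solution, and hence a unique SPE.
If the machine halts, this SPE is finite and timed-positional.
Otherwise, there is no finite equilibrium of either kind, as in the proof of Theorem~\ref{thm:zeno}.
This reduces the halting problem to both questions.
\qed
\end{proof}

The result of the computation changes the payoffs only by a tiny amount.
In an equilibrium, however, a tiny advantage for one player can settle a decision that matters greatly to the other.

\begin{theorem}\label{thm:inapprox}
Let $0<\varepsilon<\frac12$.
There is no algorithm that, given a normed two-player race with rational rates and an integer time bound, returns a rational number within $\varepsilon$ of the payoff of player $1$ in some SPE.
It is also undecidable whether some SPE gives her a payoff of at least $\frac12$, and whether every SPE does.
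The same statements hold for hidden-action Nash equilibria.
\end{theorem}

\begin{proof}
Choose a rational $\delta\in(0,1)$ and an integer $T$ such that
\[
\rho=(1-\delta)(1-e^{1-T})>\tfrac12+\varepsilon.
\]
Take the race from the previous proof, with time bound $T$.
The coordinate $o$ of $Y$ has the form of a signal of player $2$.
Let $\mu$ be the vector that~\eqref{eq:mu} assigns to it, and choose $\eta$ so small that $U+\eta\mu$ is positive as well.
We add a new initial location of player $2$, which has no incoming transitions.
Its actions $\mathit{accept}$ and $\mathit{reject}$ have the rate vectors
\[
(1-\delta)\top_1+\delta(U+\eta\mu)\qquad\mbox{and}\qquad(1-\delta)\bot+\delta U,
\]
where $U$ is still uniform on the old locations.
The race is normed and has equal supports.

Suppose that the machine halts, and consider any equilibrium of either kind.
The old part of the race has a clean solution $x$ on $[0,T]$.
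By Lemmas~\ref{lem:greedy} and~\ref{lem:unique}, the payoffs after a first transition at time $t$ are given by $x(t)$, for almost all $t$.
Player $2$ receives $0$ in both $\top_1$ and $\bot$.
Her gain from $\mathit{accept}$ minus her gain from $\mathit{reject}$ is therefore $\delta\eta\,\mu\cdot x_2(t)$, which is $\delta\eta^2e^{-t}$ times the coordinate $o$ of $Y(t)$.

The equilibrium is greedy at the initial path.
By Lemma~\ref{lem:stop}, player $2$ thus plays the verdict of the machine for almost all $t\in[1,T]$.
The first transition occurs in this interval with probability $1-e^{1-T}$.
So player $1$ receives at least $\rho$ if the machine accepts, and at most $1-\rho$ if it rejects.

By Lemma~\ref{lem:exists}, equilibria exist whether or not the machine halts, so an approximation algorithm must terminate on all of these races.
Comparing its output with $\frac12$, or answering one of the two threshold questions, would give a decidable set that contains all accepting machines and no rejecting one.
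No such set exists, as accepting and rejecting Turing machines are recursively inseparable, and two-counter machines simulate them~\cite{Minsky}.
\qed
\end{proof}

Theorem~\ref{thm:inapprox} concerns the distance to an exact equilibrium.
It does not concern profiles from which no player can gain more than $\varepsilon$, which can be obtained by discretising time (cf.~\cite{Levy}).

\section{Variances}\label{sec:variances}

We close by examining the role of our assumptions.

\paragraph{Visible Actions.}
For Nash equilibria, Theorems~\ref{thm:zeno} and~\ref{thm:undec} need hidden actions.
If actions are visible, the usual construction with threats, which need not be credible, restores finite control.

\begin{proposition}
Every normed race with rational rates has a finite deterministic Nash equilibrium if strategies may read the actions in the path.
\end{proposition}

\begin{proof}
For each $p$, consider the zero-sum game in which all other players minimise her payoff.
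By~\cite{RS}, its value $v_p$ satisfies $\dot v_p(l)=\max_a\langle a,v_p\rangle$ in her locations and $\dot v_p(l)=\min_a\langle a,v_p\rangle$ in the other inner locations, and finite deterministic timed-positional strategies attain these optima.
Let every player follow her own maximising strategy until the path records a different action.
If this action belongs to $p$, all other players minimise her payoff from then on.
This profile is finite, and its payoffs $x_p$ before a deviation satisfy $x_p\geq v_p$.

Let $W(\pi,t)$ be $x_p(l,t)$ before a deviation, and $v_p(l,t)$ after a first deviation by $p$.
If $a$ is the prescribed action of $p$ in $l$ and $b$ is another one, then
\[
\sum_{l'}\rate(b,l')v_p(l')\leq\sum_{l'}\rate(a,l')v_p(l')\leq\sum_{l'}\rate(a,l')x_p(l'),
\]
because both actions have total rate $1$.
Measured by $W$, no choice of $p$ thus has a gain above $\dot W$ before a deviation.
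After it, the same follows from the equations for $v_p$.
By the comparison principle of Appendix~\ref{app:standard}, $W$ bounds her payoff under every strategy.
\qed
\end{proof}

\paragraph{Short Time Bounds.}
Multiplying all constants $b_i$ in~\eqref{eq:signal} by a rational $T>0$ stretches a run by the factor $T$.
Theorems~\ref{thm:zeno} and~\ref{thm:undec} therefore hold for every rational time bound, and so for games in which the expected number of transitions is arbitrarily small.

\paragraph{Revision Games.}
In a finite asynchronous revision game~\cite{CKLS}, the locations are the action profiles of a normal-form game.
Each player may change her component at the ticks of her own Poisson clock, and the profile at the deadline is played.
This is a non-degenerate CTMG without sinks.
By Theorem~\ref{thm:generic}, for almost all payoffs, every initial profile, and every deadline, its SPE is unique, deterministic, and finite.

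\paragraph{Early Schedulers and Sparse Races.}
Theorem~\ref{thm:generic} does not cover the discrete locations of~\cite{RS}, or schedulers that must commit when they enter a location.
There, a switch can make the payoffs of the other players jump, and the form~\eqref{eq:tri} is lost.
Corollary~\ref{cor:race} does not cover races in which some rates are required to be $0$.
We leave both cases open.

\newpage
\appendix
\section*{\Large Appendix}

\section{Greedy Profiles and Existence}\label{app:standard}

This appendix contains the standard arguments behind Lemmas~\ref{lem:greedy} and~\ref{lem:exists}.

\paragraph{\bf A comparison principle.}
Let $\sigma'$ be a profile, and consider a set of paths that contains all extensions of its members that have a positive rate under $\sigma'$.
Let $\Delta(\pi,t)$ be bounded on this set and absolutely continuous in $t$.
Assume $\Delta(\pi,0)\leq0$ and, for almost all $t$,
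\begin{equation}\label{eq:compare}
\dot\Delta(\pi,t)\leq\sum_{a,l'}\sigma'(\pi,t)(a)\,\rate(a,l')\big(\Delta(\pi\xrightarrow{a,t}l',t)-\Delta(\pi,t)\big).
\end{equation}
Then $\Delta\leq0$.
To see this, let $e(t)$ be the supremum of $\Delta^+$ over all paths in the set and all times up to $t$.
Where $\Delta$ is positive, we have $\dot\Delta\leq\lambda e(t)$.
Hence $e(t)\leq\lambda\int_0^te(s)\,ds$, and $e=0$ by Gronwall's inequality.

\paragraph{\bf Proof of Lemma~\ref{lem:greedy}.}
Let $\sigma$ be greedy at every path, and let $\sigma'$ arise from a deviation of $p$.
By~\eqref{eq:back} and greediness, $\Delta=V_p^{\sigma'}-V_p^\sigma$ satisfies~\eqref{eq:compare}.
So the deviation is not profitable, and $\sigma$ is an SPE.

Conversely, suppose that $p$ violates greediness at $\pi$.
Let her change her strategy at $\pi$ only, to the first action in a fixed order that maximises $\Gamma_p(\pi,t,\cdot)$.
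The payoffs at the extensions of $\pi$ do not change.
Her improvement $\Delta(t)$ at $\pi$ therefore satisfies $\Delta(0)=0$ and $\dot\Delta=\beta-\nu\Delta$, where $\nu(t)\in[0,\lambda]$ is the new total rate and $\beta(t)\geq0$ is the increase of her gain.
As $\beta$ is positive on a set of positive measure, we get $\Delta(t(\pi))>0$.
So $\sigma$ is not an SPE.

For the second claim, we identify paths that differ only in their actions.
Strategies and payoffs respect this identification.
Call a path \emph{possible} if each of its steps has a positive rate under some action.
We equip the possible paths with the counting measure on sequences of locations and the Lebesgue measure on their times.
Due to the equal supports, the distribution of the first $m$ transitions has a positive density on these paths under every profile.

Assume that a hidden-action Nash equilibrium is not greedy on a non-null set of possible paths.
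Then one player violates greediness on a non-null Borel set of paths of one length $m$.
Let her make the change described above at all of these paths.
This defines a Borel strategy that ignores actions.
It leaves the distribution of the first $m$ transitions unchanged and strictly increases her payoff, which is a contradiction.

The set $N_0$ of possible paths at which the equilibrium is not greedy is thus null.
Let $N_{i+1}$ consist of $N_i$ and of the possible paths that have a non-null set of one-step extensions in $N_i$.
By Fubini's theorem, all $N_i$ are null.
The possible paths outside $\bigcup_iN_i$ form a closed set.
It contains the path $l_0$, which has measure $1$.
\qed

\paragraph{\bf Proof of Lemma~\ref{lem:exists}.}
For $x\in\R^d$, let $\mathcal F(x)$ be the set of right-hand sides of~\eqref{eq:markov} that arise when every player $q$ randomises over the actions that maximise $\langle\cdot,x_q\rangle$.
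This set is a linear image of a product of simplices, so it is non-empty, compact, and convex.
The map $\mathcal F$ has a closed graph and grows at most linearly.
A differential inclusion $\dot x\in\mathcal F(x)$ with these properties has an absolutely continuous solution on $[0,T]$ for every initial value~\cite{AC}.
By Filippov's measurable selection lemma~\cite{AC}, the corresponding distributions can be chosen as Borel functions of $t$.
They form the required timed-positional profile.
\qed

\end{document}
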